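\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\LS}{\mathrm{LS}}

\title{Bounded-time embeddings for nonconvex potentials and the logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2015, Hariya obtained the Brascamp-Lieb moment inequality for some nonconvex potentials on the line by embedding the Gibbs measure into Brownian motion in bounded time, and left the multidimensional case open. We determine when such an embedding exists for smooth potentials $V$ on $\R^n$ with bounded Hessian. The measure $e^{-V}dx$ is the terminal law of a continuous martingale with deterministic starting point and bounded volatility if and only if it satisfies a logarithmic Sobolev inequality, and if and only if $|\nabla V|$ grows at least linearly. The time needed is bounded in terms of the logarithmic Sobolev constant and the Hessian bounds alone, uniformly in $n$. When the Hessian is only bounded from below, we prove that the logarithmic Sobolev inequality is equivalent, with dimension-free constants, to the Skorokhod embedding of all real $1$-Lipschitz observables within a common bounded time.
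\end{abstract}

\section{Introduction and main results}\label{s:intro}

Let $V:\R^n\to\R$ be a smooth function such that $\mu(dx)=e^{-V(x)}dx$ is a probability measure, and let $X$ have law $\mu$. If $\nabla^2V\ge T^{-1}I$, then
\begin{align}\label{e:bl}
 \ex\left[\psi(X-\ex X)\right]\le \ex\bigl[\psi(\sqrt T\,G)\bigr]
 \quad\text{for every convex }\psi,
\end{align}
where $G$ is a standard Gaussian vector. This inequality goes back to Brascamp and Lieb \cite{bl}, and was brought to the present form by Caffarelli \cite{caf} and Harg\'e \cite{hg}. In one dimension, Hariya \cite{h14} traced it to a stronger fact: $X-\ex X$ is distributed as a Brownian motion stopped at a time $\tau\le T$. In the appendix of \cite{h15} he showed that this fact survives for a class of nonconvex potentials on the line, and he raised the problem of finding conditions on a multidimensional potential under which the method still works.

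We study this problem with the following notion of embedding. Call a continuous adapted $\R^d$-valued process $M=\{M_t\}_{0\le t\le T}$ \emph{admissible} if $M-M_0$ is a martingale whose matrix of quadratic variations satisfies $d\langle M\rangle_t\le I\,dt$. An integrable random vector $W$ \emph{embeds in time $T$} if, on some filtered probability space, there is an admissible $M$ such that $M_0=\ex W$ and $M_T$ has the law of $W$. Equivalently,
\begin{align*}
 W-\ex W\stackrel{(d)}{=}\int_0^T\Gamma_t\,dB_t,\qquad \|\Gamma_t\|_{\mathrm{op}}\le1,
\end{align*}
for a Brownian motion $B$ and a predictable matrix-valued $\Gamma$. For $d=1$ this is the Skorokhod embedding by a stopping time bounded by $T$. The property implies \eqref{e:bl}, and it passes to every marginal.

On the line, Ankirchner and Strack \cite{as} and Ankirchner, Hobson and Strack \cite{ahs} gave necessary conditions and, separately, sufficient conditions for embedding in bounded time; see also Eldan \cite{el}. In higher dimensions, martingale embeddings are a tool for central limit theorems \cite{emz} and for writing a random vector as a sum of Gaussian vectors \cite{so,hst}. The constructions with bounded volatility known to us rely on a pointwise contraction estimate. Such estimates are available for uniformly log-concave measures, for their log-Lipschitz perturbations, and under a bounded support assumption \cite{caf,fms,ms}.

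One purpose of this paper is to show that, for potentials with bounded Hessian, no contraction estimate is needed and the exact condition is the logarithmic Sobolev inequality. The other is to prove a converse whose constants do not depend on the dimension. We write $\LS(\rho)$ for the inequality
\begin{align*}
 \Ent_\mu(g^2)\le2\rho\int|\nabla g|^2\,d\mu
 \quad\text{for all bounded Lipschitz }g,
\end{align*}
so that the standard Gaussian measure satisfies $\LS(1)$. Our assumptions on $V$ are:
\begin{itemize}
 \item[(A1)] $\nabla^2V\ge-KI$ on $\R^n$ for some $K\ge0$;
 \item[(A2)] $\nabla^2V\le LI$ on $\R^n$ for some $L>0$ with $L\ge K$.
\end{itemize}
Together with $\LS(\rho)$, these form a standard setting for sampling from nonconvex potentials \cite{vw}. The first main result is the following.

\begin{thm}\label{t:1}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent:
\begin{itemize}
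 \item[\rm(i)] $X$ embeds in time $T$ for some $T<\infty$;
 \item[\rm(ii)] $\mu$ satisfies $\LS(\rho)$ for some $\rho<\infty$;
 \item[\rm(iii)] $\liminf_{|x|\to\infty}|\nabla V(x)|/|x|>0$.
\end{itemize}
Moreover, if $\mu$ satisfies $\LS(\rho)$, then $X$ embeds in time
\begin{align}\label{e:T}
 T=9\rho\,a^{K\rho}\log a,\qquad a=24c_0^2L\rho,
\end{align}
where $c_0\ge1$ is a universal constant. In particular, $T$ does not depend on $n$.
\end{thm}

Hua, Song and Tudose \cite{hst} proved that a subgaussian vector is, up to a universal factor, a sum of three standard Gaussian vectors, and that two are not enough in general. In our setting two suffice.

\begin{cor}\label{c:1}
Assume {\rm(A1)}, {\rm(A2)} and $\LS(\rho)$, and let $T$ be given by \eqref{e:T}. Then there are standard Gaussian vectors $G_1,G_2$, not necessarily independent, such that $X-\ex X$ has the law of $\sqrt T(G_1+G_2)/2$. In particular, \eqref{e:bl} holds.
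\end{cor}

The next theorem dispenses with (A2) and concerns nonlinear observables. In it, $C$ is a universal constant and $G$ is independent of $X$.

\begin{thm}\label{t:2}
Assume {\rm(A1)}.
\begin{itemize}
 \item[\rm(1)] If $\mu$ satisfies $\LS(\rho)$, then $f(X)$ embeds in time $C\rho$ for every $1$-Lipschitz $f:\R^n\to\R$.
 \item[\rm(2)] If $\mu$ satisfies $\LS(\rho)$, then for every $d\ge1$, every $1$-Lipschitz $f:\R^n\to\R^d$ and every $\delta>0$, the vector $f(X)+\delta G$ embeds in time
 \begin{align*}
  2\delta^2+\rho\,a^{K\rho}\log a,\qquad a=1\vee(c_0^2\rho/\delta^2).
 \end{align*}
 \item[\rm(3)] Conversely, let $K>0$ and $0\le\delta\le1/(4\sqrt K)$. If $f(X)+\delta G$ embeds in time $T$ for every $1$-Lipschitz $f:\R^n\to\R$, then $\mu$ satisfies $\LS(\rho)$ with $\rho=K^{-1}e^{C(1+KT)}$.
\end{itemize}
\end{thm}

Some comments on these statements are in order.

\begin{rem}\label{r:1}
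(1) Up to a universal factor in $T$, the inequality \eqref{e:bl} alone already follows from subgaussianity, by a theorem of van Handel \cite{vh}. The embedding is strictly stronger. Let $n=1$ and let $V$ be even with $V'(x)=x(1+\sin\log x)$ for $x\ge1$. Then $V''$ is bounded and $\liminf V(x)/x^2=1/2-1/\sqrt5>0$, so that \eqref{e:bl} holds for some $T$. But $V'$ has arbitrarily large zeros. By Theorem~\ref{t:1}, $X$ does not embed in bounded time.

\noindent
(2) In our notation, the sufficient condition of \cite[Lemma~A.1]{h15} for the time $T=1$ reads $(V')^2\ge2V-\log2\pi$. Condition (iii) is a first-order growth condition of the same kind, and it places no restriction on the direction of $\nabla V$. Unlike \cite{h15}, we do not obtain a sharp value of $T$.

\noindent
(3) The bound \eqref{e:T} is polynomial in $L\rho$ but exponential in $K\rho$. We do not know whether it can be replaced by $C\rho$, nor whether (ii) implies (i) without (A1) and (A2). Potentials of quartic growth are covered by Theorem~\ref{t:2} but not by Theorem~\ref{t:1}.
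\end{rem}

\begin{rem}
The implication from (i) to (ii) in Theorem~\ref{t:1} is proved for each fixed $n$; its dimension-free counterpart is Theorem~\ref{t:2}\,(3). Under (A1), Wang \cite{wa} and Milman \cite{mi} derived the logarithmic Sobolev inequality from Gaussian concentration, provided that the concentration is strong enough compared with $K$. The example in Remark~\ref{r:1} shows that some such proviso is needed. Theorem~\ref{t:2} says that it disappears when concentration is replaced by embedding: any finite $T$ will do.
\end{rem}

The paper is arranged as follows. Section~\ref{s:2} contains the proof of Theorem~\ref{t:1}. In Subsection~\ref{ss:suff} we construct the embedding, proving Theorem~\ref{t:2}\,(2) on the way. The construction runs the Langevin diffusion for a finite time, which gives an admissible martingale with a small random starting point. That starting point is then removed by the key Proposition~\ref{p:key}, whose proof is given in Subsection~\ref{ss:key}. The other implications are shown in Subsection~\ref{ss:nec} by a variational argument. Section~\ref{s:3} completes the proof of Theorem~\ref{t:2}, and the appendix verifies some closure properties of admissible processes.

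\bigskip
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The letter $G$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. We write $\law(W)$ for the law of $W$, $\gamma_s=\law(\sqrt s\,G)$, and $H_sg(x)=\ex[g(x+\sqrt s\,G)]$. For laws with finite first moments, $\nu\cx\lambda$ means that $\int\psi\,d\nu\le\int\psi\,d\lambda$ for all convex $\psi$. Finally, $\{P_t\}$ is the semigroup of the diffusion
\begin{align}\label{e:lang}
 dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.
\end{align}
Under (A1) this diffusion does not explode, and $P_t$ is symmetric in $L^2(\mu)$ with Dirichlet form $\int|\nabla g|^2d\mu$. We use \cite{bgl} for standard facts about it.

\section{Proof of Theorem~\ref{t:1}}\label{s:2}

For probability measures $\nu,\nu'$ on $\R^d$, write $\nu\xrightarrow{T}\nu'$ if there is an admissible process on $[0,T]$ with initial law $\nu$ and terminal law $\nu'$. The following lemma is proved in the appendix.

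\begin{lem}\label{l:closure}
{\rm(1)} If $\nu\xrightarrow{S}\nu'$ and $\nu'\xrightarrow{T}\nu''$, then $\nu\xrightarrow{S+T}\nu''$.

\noindent
{\rm(2)} For fixed $T$, the set of pairs $(\nu,\nu')$ with $\nu\xrightarrow{T}\nu'$ is closed under weak limits and under measurable mixtures.
\end{lem}

Suppose that $M-M_0$ is a continuous martingale on $[0,t_0]$ with $d\langle M\rangle_t\le k(t)I\,dt$, where $k>0$ is deterministic and integrable. A deterministic time change then gives $\law(M_0)\xrightarrow{T}\law(M_{t_0})$ with $T=\int_0^{t_0}k$. We will often apply this to Bass's martingale \cite{ba}
\begin{align}\label{e:bass}
 H_{1-t}S(B_t)=\ex[S(G)]+\int_0^t\nabla H_{1-s}S(B_s)\,dB_s,\qquad0\le t\le1,
\end{align}
where $S$ is a map of at most linear growth. In particular, if $S$ is $\sigma$-Lipschitz, then $S(G)$ embeds in time $\sigma^2$.

We rely on three known results.
\begin{itemize}
 \item[(R1)] (Caffarelli \cite{caf}; see \cite{cp} for this form.) Let $e^{-U_1}$ and $e^{-U_2}$ be smooth positive probability densities with finite second moments. If $\nabla^2U_1\le\beta I$ and $\nabla^2U_2\ge\alpha I$ with $\alpha,\beta>0$, then the Brenier map from the first to the second is $\sqrt{\beta/\alpha}$-Lipschitz.
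 \item[(R2)] (van Handel \cite[Corollary~1.2]{vh}; see also \cite{st}.) There is a universal $c_0\ge1$ such that, in every dimension, if $\ex[e^{\theta\cdot W}]\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$, then $\law(W)\cx\gamma_{c_0^2\sigma^2}$.
 \item[(R3)] (Hua, Song and Tudose \cite[Proposition~3.3]{hst}.) Let $Y$ be centered and integrable, with an absolutely continuous law $\lambda$. Suppose that a finitely supported law $\sum_ip_i\delta_{x_i}$ is dominated in convex order by $\law((1-\varepsilon)Y)$ for some $\varepsilon\in(0,1)$. Then there are $u_i\in\R$ and $v_i\in\R^d$ such that the log-concave functions
 \begin{align*}
  f_i(y)=\frac{e^{u_i+v_i\cdot y}}{\sum_jp_je^{u_j+v_j\cdot y}}
 \end{align*}
 satisfy $\int f_i\,d\lambda=1$ and $\int yf_i(y)\,\lambda(dy)=x_i$.
\end{itemize}
The first part of the next lemma is the argument of \cite{hst}, phrased in terms of martingales.

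\begin{lem}\label{l:slc}
Let $\lambda=e^{-U}dx$ be a probability measure with barycenter $m$, where $U$ is smooth and $\nabla^2U\ge\sigma^{-2}I$.

\noindent
{\rm(1)} If $\nu\cx\lambda$, then $\nu\xrightarrow{\sigma^2}\lambda$.

\noindent
{\rm(2)} If also $\nabla^2U\le\delta^{-2}I$, then $\law(m+\delta G)\cx\lambda$.
\end{lem}

\begin{proof}
We may assume $m=0$.

(1) Let $\xi$ have law $\nu$, and let $\mathcal G_k$ be finite $\sigma$-fields increasing to $\sigma(\xi)$. The vectors $(1-1/k)\ex[\xi\,|\,\mathcal G_k]$ converge to $\xi$. By Lemma~\ref{l:closure}\,(2), it is therefore enough to treat a law $\nu=\sum_ip_i\delta_{x_i}$ as in (R3). Then $\lambda=\sum_ip_if_i\lambda$, and $f_i\lambda$ is a probability measure with barycenter $x_i$ whose potential has Hessian at least $\sigma^{-2}I$. By (R1) and \eqref{e:bass}, we have $\delta_{x_i}\xrightarrow{\sigma^2}f_i\lambda$. It remains to mix over $i$.

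(2) Let $S$ be the Brenier map from $\gamma_1$ to $\lambda$. Applying (R1) to $S$ and to its inverse, we see that the symmetric matrix $\nabla S$ lies between $\delta I$ and $\sigma I$ almost everywhere. Hence the martingale $M$ in \eqref{e:bass} has a symmetric integrand $\Gamma$ with $\Gamma_t^2\ge\delta^2I$. Let $\psi$ be convex and Lipschitz, and put $\psi_t=H_{\delta^2(1-t)}\psi$. By It\^o's formula, $\psi_t(M_t)$ has drift
\begin{align*}
 \tfrac12\operatorname{tr}\bigl[(\Gamma_t^2-\delta^2I)\nabla^2\psi_t(M_t)\bigr]\ge0.
\end{align*}
Thus $\ex[\psi(\delta G)]\le\ex[\psi(S(G))]$. General convex functions follow by monotone approximation.
\end{proof}

\subsection{Construction of the embedding}\label{ss:suff}

In this subsection we prove that $\LS(\rho)$ yields an embedding in the time \eqref{e:T}. The proposition below allows us to trade a random starting point for independent noise at the end.

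\begin{prop}\label{p:key}
If $\nu\cx\gamma_{s}$ for some $s>0$ and $\nu\xrightarrow{T}\nu'$, then $\delta_0\xrightarrow{T+2s}\nu'*\gamma_{s}$.
\end{prop}

We postpone its proof to Subsection~\ref{ss:key} and first deduce the noisy embedding.

\begin{proof}[Proof of Theorem~\ref{t:2}\,(2)]
We may assume $\int f\,d\mu=0$. Put $t_0=(\rho/2)\log a$, let $\{X_t\}$ solve \eqref{e:lang} with $X_0$ of law $\mu$, and set
\begin{align*}
 M_t=P_{t_0-t}f(X_t),\qquad0\le t\le t_0.
\end{align*}
By (A1), two solutions of \eqref{e:lang} driven by the same Brownian motion separate at most by the factor $e^{Kt}$. Hence $P_tf$ is $e^{Kt}$-Lipschitz. Since $dM_t=\sqrt2\,\nabla P_{t_0-t}f(X_t)\,dB_t$, we have $d\langle M\rangle_t\le2e^{2Kt_0}I\,dt$. Therefore
\begin{align}\label{e:step}
 \law(P_{t_0}f(X))\xrightarrow{T_0}\law(f(X)),\qquad T_0=2t_0e^{2Kt_0}=\rho\,a^{K\rho}\log a.
\end{align}

Next we show that the starting point is small, using the exponential form of hypercontractivity \cite{be}. Let $h=\theta\cdot f$, $p>1$ and $q=1+a(p-1)$. Since $a=e^{2t_0/\rho}$, Gross's theorem says that $P_{t_0}$ is a contraction from $L^p(\mu)$ to $L^q(\mu)$. Applying in turn Jensen's inequality, this contraction, and Herbst's bound $\int e^{rh}d\mu\le e^{\rho r^2|\theta|^2/2}$, we obtain
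\begin{align*}
 \int e^{P_{t_0}h}\,d\mu\le\int\bigl(P_{t_0}e^{h/q}\bigr)^q\,d\mu
 \le\Bigl(\int e^{ph/q}\,d\mu\Bigr)^{q/p}\le\exp\Bigl(\frac{\rho p|\theta|^2}{2q}\Bigr).
\end{align*}
As $p\to\infty$, the right-hand side tends to $e^{\rho|\theta|^2/(2a)}$. Since $c_0^2\rho/a\le\delta^2$, (R2) gives $\law(P_{t_0}f(X))\cx\gamma_{\delta^2}$. The assertion now follows from \eqref{e:step} and Proposition~\ref{p:key}.
\end{proof}

To remove the noise, we find it inside $\mu$ itself. We use the familiar decomposition of $\mu$ according to a Gaussian observation (see, e.g., \cite{bb}).

\begin{proof}[Proof of {\rm(ii)}$\Rightarrow${\rm(i)} and of \eqref{e:T}]
Let $X^1$ be the first coordinate of $X$. Integration by parts, the Cauchy-Schwarz inequality and the Poincar\'e inequality implied by $\LS(\rho)$ give
\begin{align*}
 1=\ex\bigl[(X^1-\ex X^1)\,\partial_1V(X)\bigr]^2\le\operatorname{Var}(X^1)\,\ex[\partial_1^2V(X)]\le\rho L.
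\end{align*}
In particular $a\ge24$.

Let $Z$ have law $\gamma_{1/(2L)}$ and be independent of $X$, and put $Y=X+Z$. The conditional law of $X$ given $Y=y$ is
\begin{align*}
 \mu_y(dx)\propto\exp\bigl(-V(x)-L|x-y|^2\bigr)\,dx.
\end{align*}
By (A1) and (A2), the Hessian of its potential lies between $LI$ and $3LI$. Let $b(y)$ be its barycenter and put $\delta^2=1/(3L)$. The two parts of Lemma~\ref{l:slc} yield $\law(b(y)+\delta G)\xrightarrow{1/L}\mu_y$ for every $y$. Mixing over the law of $Y$, we get
\begin{align}\label{e:last}
 \law(b(Y)+\delta G)\xrightarrow{1/L}\mu.
\end{align}

The covariance matrix of $\mu_y$ is at most $L^{-1}I$ by \eqref{e:bl}, and $\nabla b(y)$ equals $2L$ times this matrix. Hence $b$ is $2$-Lipschitz, and $f(x,z)=b(x+z)/\sqrt8$ is $1$-Lipschitz on $\R^{2n}$. The law of $(X,Z)$ satisfies (A1) with the same $K$. It also satisfies $\LS(\rho)$, by tensorization and because $1/(2L)\le\rho$.

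We may thus apply Theorem~\ref{t:2}\,(2) to $(X,Z)$ and $f$, with noise variance $\delta^2/8=1/(24L)$. After multiplication by $\sqrt8$, it shows that $b(Y)+\delta G$ embeds in time $2/(3L)+8\rho\,a^{K\rho}\log a$, with $a$ as in \eqref{e:T}. Concatenating with \eqref{e:last}, we find that $X$ embeds in time
\begin{align*}
 \frac5{3L}+8\rho\,a^{K\rho}\log a\le9\rho\,a^{K\rho}\log a.\tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{Necessity and the growth condition}\label{ss:nec}

For a random vector $W$, set
\begin{align*}
 D(W)=\log\ex\bigl[e^{-3|W|^2/2}\bigr]-\log\ex\bigl[e^{-2|W|^2}\bigr]\ge0.
\end{align*}
Both converse statements of this paper rest on the following estimate. Its proof is in the spirit of the variational representation of \cite{bd,h15}. We steer the martingale toward the origin in the optimal way, and compare this with switching the control off early.

\begin{prop}\label{p:doubling}
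If an $\R^d$-valued vector $W$ embeds in time $T\ge1$, then
\begin{align*}
 |\ex W|^2\le e^{CT}\bigl(D(W)+d\bigr).
\end{align*}
\end{prop}

\begin{proof}
Let $M$ be admissible with $M_0=\ex W$ and $M_T=W$, and write $D=D(W)$. Denote relative entropy by $\mathcal H$. For probability measures $\pr',\Q'$ and a random variable $\Psi$ we have
\begin{align}\label{e:gibbs}
 \ex_{\Q'}[\Psi]-\mathcal H(\Q'|\pr')\le\log\ex_{\pr'}[e^\Psi],
\end{align}
with equality when $d\Q'$ is proportional to $e^\Psi d\pr'$.

Let $\Q$ have density $\Lambda_T\propto e^{-2|W|^2}$ with respect to $\pr$, and let $\Q_t$ have density $\Lambda_t=\ex[\Lambda_T\,|\,\calF_t]$. Thus $\Q_t$ agrees with $\Q$ on $\calF_t$, and it has the same conditional expectations given $\calF_t$ as $\pr$. Put
\begin{align*}
 h(t)=\mathcal H(\Q_t|\pr),\qquad y(t)=\ex_\Q[|M_t|^2]^{1/2}.
\end{align*}
Then $y(0)=|\ex W|$ and $\mathcal H(\Q|\Q_t)=h(T)-h(t)$. By \eqref{e:gibbs},
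\begin{align*}
 \log\ex\bigl[e^{-2|W|^2}\bigr]&=-2y(T)^2-h(T),\\
 \log\ex\bigl[e^{-3|W|^2/2}\bigr]&\ge-\tfrac32\ex_{\Q_t}[|W|^2]-h(t)\ge-\tfrac32\bigl(y(t)^2+d(T-t)\bigr)-h(t).
\end{align*}
Subtracting, first with $t=T$ and then with a general $t$, we obtain
\begin{align}\label{e:two}
 y(T)^2\le2D,\qquad h(T)-h(t)\le D+\tfrac32dT+\tfrac32y(t)^2.
\end{align}

Now let $0<s\le1/24$ with $t+s\le T$, and put $\xi=M_{t+s}-M_t$. Admissibility gives $\ex[e^{\theta\cdot\xi}\,|\,\calF_t]\le e^{s|\theta|^2/2}$. Taking $\theta=G/\sqrt{2s}$ and integrating in $G$, we get $\ex_{\Q_t}[e^{|\xi|^2/(4s)}]\le2^{d/2}$. By \eqref{e:gibbs} for the pair $(\Q,\Q_t)$, and by \eqref{e:two},
\begin{align*}
 \ex_\Q[|\xi|^2]\le4s\bigl(h(T)-h(t)+d/2\bigr)\le\tfrac14y(t)^2+E^2,\qquad E:=\sqrt{D+dT}.
\end{align*}
The triangle inequality then yields $y(t)\le y(t+s)+y(t)/2+E$, that is,
\begin{align*}
 y(t)+2E\le2\bigl(y(t+s)+2E\bigr).
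\end{align*}
We iterate this $\lceil24T\rceil$ times and use $y(T)\le2E$. The result is $|\ex W|\le2^{\lceil24T\rceil+2}E$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of {\rm(i)}$\Rightarrow${\rm(iii)}]
By scaling we may assume $L=1$, and we may take $T\ge1$. For all $x,w\in\R^n$,
\begin{align*}
 |V(x+w)-V(x)-\nabla V(x)\cdot w|\le|w|^2/2.
\end{align*}
Gaussian integration gives
\begin{align*}
 \ex\bigl[e^{-3|X-x|^2/2}\bigr]&\le\pi^{n/2}e^{-V(x)+|\nabla V(x)|^2/4},\\
 \ex\bigl[e^{-2|X-x|^2}\bigr]&\ge(2\pi/5)^{n/2}e^{-V(x)}.
\end{align*}
Hence $D(X-x)\le|\nabla V(x)|^2/4+n$. Since $X-x$ embeds in time $T$, Proposition~\ref{p:doubling} shows that
\begin{align*}
 |x-\ex X|^2\le e^{CT}\bigl(|\nabla V(x)|^2+n\bigr)\quad\text{for all }x\in\R^n.
\end{align*}
This implies (iii).
\end{proof}

The remaining implication is a classical argument, which we include for completeness.

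\begin{proof}[Proof of {\rm(iii)}$\Rightarrow${\rm(ii)}]
Put $U=|\nabla V|^2/4-\Delta V/2$. As the Hessian is bounded, (iii) implies that $U(x)\to\infty$ as $|x|\to\infty$, and that $V\le A_1U+A_2$ for some constants $A_1\ge1$ and $A_2$. Let $g\in C_c^\infty(\R^n)$ with $\int g^2d\mu=1$, and put $u=ge^{-V/2}$. Then
\begin{align*}
 \int|\nabla g|^2d\mu&=\int\bigl(|\nabla u|^2+Uu^2\bigr)\,dx,\\
 \Ent_\mu(g^2)&=\int\bigl(u^2\log u^2+Vu^2\bigr)\,dx.
\end{align*}
The Euclidean logarithmic Sobolev inequality gives $\int u^2\log u^2\,dx\le\int|\nabla u|^2dx+A_3$, with $A_3$ depending only on $n$. Therefore
\begin{align*}
 \Ent_\mu(g^2)\le A_1\int|\nabla g|^2d\mu+A_2+A_3.
\end{align*}
Moreover, $-\Delta+U$ has discrete spectrum, and only constants have zero Dirichlet energy. So $\mu$ satisfies a Poincar\'e inequality. Together with the defective inequality just obtained, this implies $\LS(\rho)$ for some $\rho$ \cite[Proposition~5.1.3]{bgl}.
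\end{proof}

\subsection{Proof of Proposition~\ref{p:key}}\label{ss:key}

We use a form of the well-known device of completing a martingale to a Brownian motion (cf.~\cite{so}).

\begin{lem}\label{l:complete}
Let $M$ be admissible on $[0,s]$. Then each of the two vectors
\begin{align*}
 M_s-M_0\pm\bigl(sI-\langle M\rangle_s\bigr)^{1/2}G
\end{align*}
has law $\gamma_s$ and is independent of $\calF_0$.
\end{lem}

\begin{proof}
Integrating out $G$, we find that the conditional characteristic function given $\calF_0$ is
\begin{align*}
 e^{-s|\theta|^2/2}\,\ex\Bigl[\exp\Bigl(i\theta\cdot(M_s-M_0)+\tfrac12\theta\cdot\langle M\rangle_s\theta\Bigr)\,\Big|\,\calF_0\Bigr].
\end{align*}
The exponential is the terminal value of a bounded martingale that starts from $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Let $M$ be admissible on $[0,T]$ with initial law $\nu$ and terminal law $\nu'$. By Lemma~\ref{l:slc}\,(1), there is also an admissible $M'$ on $[0,s]$ with initial law $\nu$ and terminal law $\gamma_s$. Realize them on one space so that $M_0=M'_0$ and the two paths are conditionally independent given this common value. Each process then remains admissible when its natural filtration is enlarged, at time $0$, by the whole path of the other. Put
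\begin{align*}
 N=M'_s-M'_0,\qquad\Sigma=sI-\langle M'\rangle_s,
\end{align*}
so that $0\le\Sigma\le sI$. We proceed in three stages.

First, Brownian motion gives $\delta_0\xrightarrow{s}\gamma_s$.

Second, the process $t\mapsto M_t+N$ is admissible in the filtration enlarged by $M'$. It starts from $M_0+N=M'_s$. Thus $\gamma_s\xrightarrow{T}\law(M_T+N)$.

Third, let $B$ be a Brownian motion independent of $(M,M')$. The process
\begin{align*}
 t\mapsto M_T+N+(\Sigma/s)^{1/2}B_t,\qquad0\le t\le s,
\end{align*}
is admissible when $(M,M')$ is known at time $0$. Apply Lemma~\ref{l:complete} to $M'$ in the filtration enlarged by $M$. It shows that $N+(\Sigma/s)^{1/2}B_s$ has law $\gamma_s$ and is independent of $M_T$. Thus $\law(M_T+N)\xrightarrow{s}\nu'*\gamma_s$.

The three stages are joined by Lemma~\ref{l:closure}\,(1).
\end{proof}

This completes the proof of Theorem~\ref{t:1}. Corollary~\ref{c:1} follows by applying Lemma~\ref{l:complete} to the embedding of $X$ and averaging the two Gaussian vectors so obtained.

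\section{Lipschitz observables and the logarithmic Sobolev inequality}\label{s:3}

Part (2) of Theorem~\ref{t:2} has already been proved. In this section we prove parts (1) and (3).

\subsection{Proof of Theorem~\ref{t:2}\,(1)}

This part is elementary and does not use (A1). By scaling we may assume $\rho=1$. Let $\nu$ be the law of $f(X)$. For $x<y$, let $g$ be the composition of $f$ with the piecewise linear function that rises from $0$ at $x$ to $1$ at $y$. By Jensen's inequality,
\begin{align*}
 \Ent_\mu(g^2)\ge\log\frac1{\mu(g>0)}\int g^2d\mu.
\end{align*}
Hence $\LS(1)$ gives
\begin{align}\label{e:cap}
 \nu([y,\infty))\log\frac1{\nu((x,\infty))}\le\frac{2\,\nu((x,y))}{(y-x)^2}.
\end{align}

Let $\Phi$ be the standard normal distribution function, and let $q$ be a nondecreasing function with
\begin{align*}
 \nu((-\infty,q(u)))\le\Phi(u)\le\nu((-\infty,q(u)]).
\end{align*}
Then $q(G)$ has law $\nu$. Suppose that $0\le u<v\le u+1/(1+u)$. In this range,
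\begin{gather*}
 \Phi(v)-\Phi(u)\le(v-u)\Phi'(u),\qquad1-\Phi(v)\ge\frac{c\,\Phi'(u)}{1+u},\\
 \log\frac1{1-\Phi(u)}\ge c(1+u)^2.
\end{gather*}
If $q(u)<q(v)$, we apply \eqref{e:cap} with $x=q(u)$ and $y=q(v)$. In either case,
\begin{align*}
 (q(v)-q(u))^2\le C\,\frac{v-u}{1+u}.
\end{align*}
For a full step, $v-u=1/(1+u)$, the right-hand side equals $C(v-u)^2$. Any interval in $[0,\infty)$ splits into full steps and one shorter step. The negative half-line is treated in the same way, with $-f$ in place of $f$. Consequently
\begin{align*}
 |q(v)-q(u)|\le C\bigl(|v-u|+|v-u|^{1/2}\bigr)\quad\text{for all }u,v\in\R.
\end{align*}
For $0<r\le1$ it follows that
\begin{align*}
 |(H_rq)'(x)|=r^{-1/2}\bigl|\ex\bigl[G\,(q(x+\sqrt r\,G)-q(x))\bigr]\bigr|\le Cr^{-1/4}.
\end{align*}
By \eqref{e:bass}, $q(G)$ embeds in time $C\int_0^1r^{-1/2}dr$, as required.\qed

\subsection{Proof of Theorem~\ref{t:2}\,(3)}

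The main step is the following consequence of Proposition~\ref{p:doubling}.

\begin{prop}\label{p:scalar}
Let $Z\ge0$ be a random variable and let $0\le\delta\le1/4$. Suppose that $W=Z+\delta G$ embeds in time $T\ge1$ and that $p:=\ex[e^{-Z^2}]\le1/2$. Then
\begin{align*}
 \ex\bigl[e^{-2Z^2}\bigr]\le p^{1+\eta},\qquad\eta=e^{-CT}.
\end{align*}
\end{prop}

\begin{proof}
Put $m=\ex W=\ex Z$ and $\Delta=\log(p/\ex[e^{-2Z^2}])$. For $\alpha>0$,
\begin{align*}
 \ex\bigl[e^{-\alpha W^2}\,|\,Z\bigr]=(1+2\alpha\delta^2)^{-1/2}\exp\Bigl(-\frac{\alpha Z^2}{1+2\alpha\delta^2}\Bigr).
\end{align*}
Since $\delta\le1/4$, we infer that
\begin{align}\label{e:noise}
 \ex\bigl[e^{-3W^2/2}\,|\,Z\bigr]\le e^{-Z^2},\qquad\ex\bigl[e^{-2W^2}\,|\,Z\bigr]\ge\tfrac12e^{-2Z^2}.
\end{align}
Thus $D(W)\le\Delta+\log2$. By Jensen's inequality and Proposition~\ref{p:doubling},
\begin{align}\label{e:deep}
 \log(1/p)\le\ex[W^2]\le m^2+T\le e^{CT}(\Delta+1).
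\end{align}
It remains to prove $\Delta\ge e^{-CT}$, for then \eqref{e:deep} gives $\Delta\ge e^{-CT}\log(1/p)$ with a larger $C$.

Put $J=\ex[e^{-Z^2};Z\ge1/4]$. We have
\begin{align*}
 \Delta\ge1-\ex[e^{-2Z^2}]/p\ge(1-e^{-1/16})J/p,
\end{align*}
so it suffices to show $J\ge e^{-CT}p$. We may assume $J\le p/2$. Then $\beta:=\pr(Z<1/4)$ satisfies
\begin{align*}
 p/2\le\beta\le e^{1/16}p\le0.54.
\end{align*}
Let $R=2+2\sqrt T$.

Suppose first that $m\le R$. Markov's inequality gives $\pr(Z>4R)\le1/4$. Hence $\pr(1/4\le Z\le4R)\ge1/5$, and $J\ge e^{-16R^2}/5$.

Suppose next that $m>R$. The embedding martingale starts from $m$, and it ends below $1/4$ with probability $\pr(W<1/4)\ge\beta/2$. So it hits $R$ with probability at least $\beta/2$. Given that it does, Chebyshev's inequality shows that it ends within $2\sqrt T$ of $R$ with probability at least $3/4$. Therefore $\pr(2\le W\le2R)\ge3\beta/8$. On the other hand,
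\begin{align*}
 \pr(Z<1/4,\ W\ge2)\le\beta\,\pr(G>7)\le\beta/8.
\end{align*}
Using \eqref{e:noise}, we conclude that
\begin{align*}
 \frac p8\le\frac\beta4\le\pr(Z\ge1/4,\ |W|\le2R)\le e^{6R^2}\ex\bigl[e^{-3W^2/2};Z\ge1/4\bigr]\le e^{6R^2}J.
\end{align*}
Since $R^2\le16T$, both cases give $J\ge e^{-CT}p$.
\end{proof}

We now pass to an isoperimetric inequality by the semigroup method of Ledoux \cite{le}. Write $\mu^+(A)=\liminf_{\varepsilon\downarrow0}\mu(A^\varepsilon\setminus A)/\varepsilon$, where $A^\varepsilon$ is the $\varepsilon$-neighborhood of $A$.

\begin{proof}[Proof of Theorem~\ref{t:2}\,(3)]
After replacing $X$ by $\sqrt KX$, we may assume $K=1$ and $\delta\le1/4$. We may also take $T\ge1$. Our aim is then $\LS(e^{CT})$.

Let $A$ be a Borel set with $0<\mu(A)<1$, and put $g_t=P_t\ind_A$. For $t>0$ this function is smooth, with values in $(0,1)$. Under (A1) with $K=1$, the reverse local logarithmic Sobolev inequality \cite[Theorem~5.5.2]{bgl} states that, for bounded $h\ge0$,
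\begin{align*}
 \frac{1-e^{-2t}}2\,\frac{|\nabla P_th|^2}{P_th}\le P_t(h\log h)-P_th\log P_th.
\end{align*}
With $h=\ind_A$ this reads
\begin{align}\label{e:rev}
 |\nabla g_t|^2\le\frac2{1-e^{-2t}}\,g_t^2\log\frac1{g_t}.
\end{align}
It follows that $|\nabla g_t|\le t^{-1/2}$ for $0<t\le1$, and that $f=\sqrt{\log(1/g_1)}$ is $1$-Lipschitz.

Suppose that $p=\mu(A)\le1/2$, and set $\phi_A(r)=\int_Ag_r\,d\mu$. For $Z=f(X)$ we have
\begin{align*}
 \ex[e^{-Z^2}]=p,\qquad\ex[e^{-2Z^2}]=\int g_1^2\,d\mu=\phi_A(2).
\end{align*}
By the hypothesis and Proposition~\ref{p:scalar}, $\phi_A(2)\le p^{1+\eta}$ with $\eta=e^{-CT}$. The function $\phi_A$ is log-convex by the spectral theorem, and $\phi_A(0)=p$. Therefore $\phi_A(r)\le p^{1+\eta r/2}$ for $0\le r\le2$. Taking $r=\log2/\log(1/p)\le1$, we get
\begin{align}\label{e:flux}
 \mu(A)-\phi_A(r)\ge(1-2^{-\eta/2})\,p\ge c\eta p.
\end{align}
The left-hand side is unchanged when $A$ is replaced by its complement. So \eqref{e:flux} holds for all $A$ with $0<\mu(A)<1$, provided that $p$ is understood as $\mu(A)\wedge(1-\mu(A))$.

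Now let $A$ be closed, and put $u_\varepsilon=(1-\operatorname{dist}(\cdot,A)/\varepsilon)_+$. By symmetry of the semigroup and the gradient bound above,
\begin{align*}
 \int_A(u_\varepsilon-P_ru_\varepsilon)\,d\mu=\int_0^r\!\!\int\nabla u_\varepsilon\cdot\nabla g_t\,d\mu\,dt
 \le2\sqrt r\,\frac{\mu(A^\varepsilon\setminus A)}\varepsilon.
\end{align*}
Letting $\varepsilon\downarrow0$ and using \eqref{e:flux}, we arrive at
\begin{align}\label{e:iso}
 \mu^+(A)\ge c\eta\,p\sqrt{\log(1/p)}.
\end{align}
This extends to Borel sets, because $\mu^+(A)=\infty$ unless $A$ has the same measure as its closure. It is classical that a Gaussian isoperimetric inequality of the form \eqref{e:iso} implies $\LS(C/\eta^2)$; see \cite[Section~8.5]{bgl}. The proof is complete.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

Here we prove Lemma~\ref{l:closure}. Consider a law on $C([0,T];\R^d)$ under which the coordinate process $w$ has square integrable increments. It is the law of an admissible process if and only if
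\begin{align}\label{e:adm}
 \ex[\chi\,(w_t-w_s)]=0,\qquad
 \ex\bigl[\chi\,(\theta\cdot(w_t-w_s))^2\bigr]\le|\theta|^2(t-s)\,\ex[\chi]
\end{align}
for all $s<t$, all $\theta\in\R^d$, and all bounded continuous $\chi\ge0$ depending on the path up to time $s$. Indeed, the first condition is the martingale property. Given the first, the second says that the continuous process of finite variation $|\theta|^2t-\langle\theta\cdot w\rangle_t$ is a submartingale, that is, nondecreasing.

For (1), run the first process. Then continue it according to a regular conditional law of the second process given its starting point. The conditions \eqref{e:adm} hold when $s$ and $t$ lie on the same side of $S$. By orthogonality of martingale increments, they hold for all $s<t$.

For (2), note that the Burkholder-Davis-Gundy inequality gives
\begin{align*}
 \ex[|w_t-w_s|^4]\le Cd^2(t-s)^2
\end{align*}
under every admissible law. Hence a sequence of admissible laws with convergent initial laws is tight. The same bound provides the uniform integrability needed to pass to the limit in \eqref{e:adm}. This proves closedness under weak limits.

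The conditions \eqref{e:adm} are linear in the law, so finite mixtures are allowed. For a general mixture of pairs $(\nu_y,\nu'_y)$, take independent samples $y_1,y_2,\dots$ from the mixing measure. By the law of large numbers, the averages $k^{-1}\sum_{i\le k}(\nu_{y_i},\nu'_{y_i})$ almost surely converge weakly to the mixture. Closedness under weak limits finishes the proof.\qed

\end{document}
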